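# How Little Can One Trim? Sharp Thresholds for the Bootstrap Test of Instrument Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrument validity test of Sun (2023) divides each moment by the larger of its estimated standard deviation and a trimming parameter $\xi$, and it recomputes the standard deviation in every bootstrap sample. Its theory holds $\xi$ fixed. This paper allows an arbitrary sequence $\xi_n$, for a binary instrument, an ordered treatment, and a continuous outcome. When all inequalities bind and the two instrument values have unequal probabilities, the rejection probability at nominal level $\alpha$ is
$$1-(1-\alpha)^{\exp\{-4(\log n)^3/(9n^2\xi_n^4)\}}+o(1).$$
The test is therefore asymptotically exact if and only if $\xi_n$ dominates $(\log n)^{3/4}/\sqrt n$, and it is conservative below this threshold. If the standard deviation is not recomputed, the exponent $3/4$ becomes $3/2$, and the null rejection probability can tend to one. We also treat valid instruments for which the inequalities do not all bind, and we show that consistency is lost at a second threshold, $\log n/n$. The proofs use a comparison lemma for self-normalized scan statistics that requires no extreme value constants.

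## 1 Introduction

Exclusion, random assignment, and monotonicity imply inequalities between the distributions of the outcome and the treatment at different values of an instrument. Kitagawa (2015) tested these inequalities with a variance-weighted Kolmogorov–Smirnov statistic. Sun (2023) extended the test to multivalued treatments and proposed a bootstrap that estimates the contact set and resamples the denominator along with the numerator.

Both tests bound the denominator below by a constant $\xi$. An interval of outcome values is then studentized only if it contains on the order of $n\xi^2$ observations or more. A small $\xi$ is attractive because studentizing short intervals is what gives such statistics their power against localized violations (Armstrong, 2014). Yet in the supplementary simulations of Sun (2023), the null rejection rate collapses when $\xi$ is small. This raises a question: how small can $\xi$ be, and what does resampling the denominator contribute to the answer? Asymptotics with fixed $\xi$ cannot say, since resampling the denominator then has no first-order effect.

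We show that $n\xi_n^2$ must dominate $(\log n)^{3/2}$, and we obtain the limiting rejection probability throughout the transition. The limit involves neither the outcome distribution nor the instrument probabilities, provided the latter are unequal. Resampling the denominator halves the critical power of $\log n$ and reverses the direction of failure.

The closest results give sufficient conditions with longer windows. Armstrong and Chan (2016) calibrate a studentized multiscale test of conditional moment inequalities when the number of observations per window dominates $(\log n)^4$; see also Chetverikov (2018). Fan, Hall, and Yao (2007) study $N$ separate $t$-tests with $m$ observations each. They justify normal calibration for $m\gg(\log N)^3$ and bootstrap calibration for $m\gg(\log N)^2$. Maxima of studentized means are studied further in arXiv:2612.20356 and arXiv:2612.33613. For a single standardized mean, Hall (1990) found bootstrap tail probabilities accurate for deviations of order $o(m^{1/3})$, which is the range behind our exponent. Kabluchko and Wang (2014) identified the dominant window lengths of a scan statistic with known variance and no bootstrap. The present problem combines overlapping windows, random denominators, and resampling, and our condition is necessary as well as sufficient. For a binary treatment, arXiv:2612.27481 obtains finite sample size control by a different calibration, based on permutations.

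The main technical difficulty is that the decisive intervals are too short for a Gaussian approximation. We measure their length by the sum of squares in the denominator and apply the change of measure of Siegmund and Yakir (2000) on this clock. After the change of measure, the sample and the bootstrap can be coupled to one Brownian motion. The unknown constants in their tail probabilities then cancel.

We write $a\vee b=\max\{a,b\}$, and $c,C$ for positive constants that may change between occurrences. The abbreviation "whp" means with probability tending to one, jointly over the sample and the bootstrap draw.

## 2 Setup and Test Formulation

**Assumption 2.1.** The data $\{(Y_i,D_i,Z_i)\}_{i=1}^n$ are i.i.d. from a fixed distribution such that:

1. $Z\in\{0,1\}$ and $p=\mathbb P(Z=1)=1-q\in(0,1)$.
2. $D$ has finite ordered support with minimum $0$ and maximum $1$, and $\mathbb P(D=d\mid Z=z)>0$ for all $d,z\in\{0,1\}$.
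3. $Y$ has a continuous distribution function.

Let $\mathcal H$ consist of the functions $(-1)^d1\{Y\in A,D=d\}$, for closed intervals $A$ and $d\in\{0,1\}$, and the functions $1\{D\le t\}$, for $t\in\mathbb R$. Put $\phi(h)=E[h\mid Z=1]-E[h\mid Z=0]$. The hypothesis tested by Sun (2023) is
$$H_0:\ \sup_{h\in\mathcal H}\phi(h)\le0.$$

Each $h$ is an indicator multiplied by a sign $\epsilon$. Let $n_z$ be the number of observations with $Z=z$, and let $f_z$ be the fraction of them selected by the indicator. With $\hat p=n_1/n=1-\hat q$ and $T_n=n\hat p\hat q$, define
$$\hat\phi(h)=\epsilon(f_1-f_0),\qquad \hat\sigma^2(h)=\hat qf_1(1-f_1)+\hat pf_0(1-f_0).$$
A superscript $B$ denotes the same quantities in a bootstrap sample of size $n$. For $\xi_n\in(0,1]$, the statistic and its bootstrap version are
$$TS_n=\sup_{h\in\mathcal H}\frac{\sqrt{T_n}\,\hat\phi(h)}{\xi_n\vee\hat\sigma(h)},\qquad 
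TS_n^B=\sup_{h\in\hat\Psi}\frac{\sqrt{T_n^B}\,\{\hat\phi^B(h)-\hat\phi(h)\}}{\xi_n\vee\hat\sigma^B(h)}.$$
Here $\hat\Psi=\{h:\sqrt{T_n}|\hat\phi(h)|\le\tau_n(\xi_0\vee\hat\sigma(h))\}$ is the estimated contact set, where $\xi_0>0$ is fixed, $\tau_n\to\infty$, and $\tau_n/\sqrt n\to0$.

Let $\hat c_{1-\alpha}$ be the $1-\alpha$ quantile of $TS_n^B$ given the sample, with $\alpha\in(0,1)$. The test rejects when $TS_n>\hat c_{1-\alpha}$. Apart from the dependence of $\xi_n$ on $n$, this is Sun's procedure with a single trimming value.

## 3 Main Results

### 3.1 Binding Inequalities

All inequalities bind when $Z$ is independent of $(Y,D)$. This is the configuration that Sun (2023) uses to select the tuning parameters.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $Z$ is independent of $(Y,D)$.*

*(i) If $p\ne1/2$, then for every sequence $\xi_n\in(0,1]$,*
$$\mathbb P(TS_n>\hat c_{1-\alpha})=1-(1-\alpha)^{\exp(-4\kappa_n/9)}+o(1),\qquad \kappa_n=\frac{(\log n)^3}{n^2\xi_n^4}.$$

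*(ii) If $p=1/2$, the rejection probability tends to $\alpha$ when $n\xi_n^2/\log n\to\infty$, and to $0$ when $n\xi_n^2/\log n\to0$.*

For example, let $\alpha=0.05$ and $\xi_n=k(\log n)^{3/4}/\sqrt n$. The limit in (i) is $0.049$ for $k=2$, $0.032$ for $k=1$, and less than $0.0001$ for $k=1/2$.

The following heuristic explains the formula; it is not used in the proof. In a window with $m=n\xi_n^2$ observations and skewness $\gamma$, the tail of a $t$-statistic at $x$ carries the factor $\exp\{-\gamma x^3/(3\sqrt m)\}$. The bootstrap replaces $\gamma$ by the skewness observed in that window. For a binary variable, at a given sum of squares, the error is approximately $N(0,1/m)$. The maximum over many windows averages the resulting lognormal factor, whose mean is $\exp\{x^6/(18m^2)\}$. At $x^2=2\log n$, this is $\exp(4\kappa_n/9)$.

### 3.2 Relevant Instruments

The next result shows that light trimming does not cause overrejection when the instrument moves the treatment.

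**Theorem 3.2.** *Suppose Assumption 2.1 and $H_0$ hold. For each $d\in\{0,1\}$, suppose that $\mathbb P(D=d\mid Z=0)\ne\mathbb P(D=d\mid Z=1)$ and that $y\mapsto\mathbb P(Z=1\mid Y=y,D=d)$ has bounded variation and values in $(0,1)$. If $n\xi_n^2\le(\log n)^{3-\eta}$ for some $\eta>0$, then $\mathbb P(TS_n>\hat c_{1-\alpha})\to0$.*

The conclusion holds even if the inequalities bind on a set of positive probability. The estimated contact set retains all very short intervals, and slackness makes their bootstrap tails heavier. For a binary treatment, an irrelevant instrument satisfying $H_0$ is independent of $(Y,D)$, so Theorems 3.1 and 3.2 address the two possible kinds of null distribution.

### 3.3 The Role of the Bootstrap Denominator

Let $TS_n^F$ be $TS_n^B$ with the fixed denominator $\xi_n\vee\hat\sigma$ in place of $\xi_n\vee\hat\sigma^B$. Let $\hat c^F_{1-\alpha}$ be its conditional quantile.

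**Theorem 3.3.** *Suppose Assumption 2.1 holds, $Z$ is independent of $(Y,D)$, and $p\ne1/2$.*

*(i) If $n\xi_n^2/(\log n)^3\to\infty$, then $\mathbb P(TS_n>\hat c^F_{1-\alpha})\to\alpha$.*

*(ii) If $n\xi_n^2/\log n\to\infty$ and $n\xi_n^2\le(\log n)^{3-\eta}$ for some $\eta>0$, then $\mathbb P(TS_n>\hat c^F_{1-\alpha})\to1$.*

At $\xi_n=\log n/\sqrt n$, for instance, Sun's test is asymptotically exact, while the version with a fixed denominator rejects the true null with probability tending to one.

### 3.4 Consistency

Sun (2023) also integrates $TS_n$ and $TS_n^B$ over $\xi$ against a measure $\nu$ supported away from zero. The next theorem includes measures whose support reaches zero.

**Theorem 3.4.** *Suppose Assumption 2.1 holds and $H_0$ is false.*

*(i) The rejection probability tends to $1$ if $n\xi_n/\log n\to\infty$, and to $0$ if $n\xi_n/\log n\to0$.*

*(ii) Let $\nu$ be a fixed, finite, nonzero measure on $(0,1]$. The rejection probability of the integrated test tends to $1$ if $\int\xi^{-1}\,d\nu(\xi)<\infty$, and to $0$ otherwise.*

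In particular, uniform weights on $(0,1]$ give a test with no asymptotic power.

## 4 Conclusion

We have located the trimming rates at which the bootstrap test of instrument validity loses exactness and consistency. The results are pointwise in the distribution of the data and concern a binary instrument.

The thresholds are logarithmic, so Theorem 3.1 should not be read as a finite sample formula. In one of Sun's application-based designs, with $n=3010$ and no moment selection, the rejection rates at $\xi=0.07,0.04,0.03,0.02,0.01$ are $0.053,0.043,0.032,0.017,0.000$. The direction agrees with the theorem, but the decline occurs at smaller $\xi$ than the limit suggests. The theorem also does not account for the moderate overrejection in some of Sun's other designs.

# Appendix

## A Reduction to Random Walks

Put
$$L=\log n,\quad m=\lceil n\xi_n^2\rceil,\quad M=\lceil L^{21}\rceil,\quad \ell=\lceil L^{22}\rceil,\quad x_0=\sqrt{2\log(n/L^{12})}.$$
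We use the following form of the Komlós–Major–Tusnády theorem (Zaitsev, 1998).

**(KMT)** Let $\zeta_i\in\mathbb R^d$ be i.i.d. and centered, with identity covariance and $Ee^{c|\zeta_1|}\le C$. For $N\ge2$, they can be coupled with a standard Brownian motion $\mathbb B$ so that
$$\mathbb P\Big\{\max_{k\le N}\Big|\sum_{i\le k}\zeta_i-\mathbb B(k)\Big|>C'(\log N+t)\Big\}\le e^{-t}\quad\text{for all }t>0,$$
where $C'$ depends only on $(d,c,C)$.

By Markov's inequality, a bound on a bootstrap statistic that holds whp also holds whp for its conditional quantile. We also use the following observation, in which $\hat Q$ is the conditional distribution function of the bootstrap statistic.

**(Q)** Suppose that for each $\beta\in(0,1)$ there is a sequence $x_\beta$ with $\mathbb P(TS_n\le x_\beta)\to\beta$ and $\hat Q(x_\beta)\to\beta^\rho$ in probability. Then the rejection probability tends to $1-(1-\alpha)^{1/\rho}$.

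Indeed, if $\beta^\rho<1-\alpha<\beta'^\rho$, the critical value lies in $(x_\beta,x_{\beta'}]$ whp.

Sort the observations by $D$ and then by $Y$. Each $h$ selects an interval $I$ of indices and has a sign $\epsilon$. The empty and full intervals contribute zero. The remaining ones are:

- the intervals within the group $D=0$, of size $N_+$, with $\epsilon=1$;
- the intervals within the group $D=1$, of size $N_-$, with $\epsilon=-1$;
- boundedly many initial segments, of length of order $n$.

Whp $N_\pm\ge cn$, and $|I|/n$, $f_z$, and $f_z^B$ are at most $1-c$ for all these intervals.

Let $t_I^S,t_I^B,t_I^F$ be the ratios in the suprema defining $TS_n^S=TS_n$, $TS_n^B$, and $TS_n^F$. We multiply their numerators and denominators by $\sqrt n$. For example,
$$t_I^S=\frac{\epsilon\sum_{i\in I}(Z_i-\hat p)/\sqrt{\hat p\hat q}}{\sqrt{n\xi_n^2\vee n\hat\sigma^2}}.\tag{A.1}$$

Let $X_i=(Z_i-p)/\sqrt{pq}$ and $\gamma=(q-p)/\sqrt{pq}$, so that $X_i^2=1+\gamma X_i$. Let $W_i^*$ be the bootstrap multiplicities. Let $W_i$ be i.i.d. Poisson variables with mean one, independent of the sample. Define three types of walk by their steps $(U_i,V_i)$:
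$$S:\ (\epsilon X_i,\ X_i^2),\qquad B:\ (\epsilon(W_i-1)X_i,\ W_iX_i^2),\qquad F:\ (\epsilon(W_i-1)X_i,\ X_i^2).$$
Write $U(I),V(I)$ for sums over $I$, and $\Gamma_I=U(I)/\sqrt{m\vee V(I)}$. We call the partial sums of $V_i$ the *clock*. Superscripts indicate the type and subscripts $\epsilon$ the sign, when needed.

**Lemma A.1.** *Under Assumption 2.1, whp the following hold for all $I$ and all trimming values $\xi$:*

*(i) $n\hat\sigma^2\ge c|I|$ and $|t_I^S|\le C\sqrt{|I|}$;*

*(ii) $cL/(\sqrt n\xi)\le TS_n^B\le C\{\sqrt L+L/(\sqrt n\xi)\}$.*

**Proof.** Part (i) follows from $f_z\le1-c$ and (A.1).

Given the sample and $n_z^B$, the count $n_z^Bf_z^B$ is binomial. Bernstein's inequality and a union bound give $|f_z^B-f_z|\le C(\sqrt{f_zL/n}+L/n)$ for all $I$ whp. This implies the same bound with $f_z^B$ under the square root. Since $f_z^B\le C(\hat\sigma^B)^2$, the upper bound in (ii) follows.

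For the lower bound, let $k=\lceil aL\rceil$ with $a>0$ small. There are at least $cn/k$ nonoverlapping cells $\{Y\in A,D=0\}$ whose intersection with $\{Z=0\}$ has probability $k/n$. At least half of them have total probability at most $Ck/n$.

Temporarily make the sample size Poisson with mean $n$, and the multiplicities independent Poisson with mean one. The cells are then independent. With probability at least $e^{-Ck}\ge n^{-1/2}$, a given cell contains exactly $k$ observations, all with $Z=0$ and multiplicity zero. The probability that no cell does so is at most $\exp(-c\sqrt n/L)$. The actual experiment results from conditioning both totals to equal $n$, an event of probability at least $c/n$. Hence such a cell exists whp. It has $\hat\phi=-k/n_0$ and $\hat\phi^B=\hat\sigma^B=0$, and it belongs to $\hat\Psi$. ∎

**Lemma A.2.** *Under Assumption 2.1, the weights can be coupled so that whp*
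$$\sum_{i\in I}|W_i^*-W_i|\le C(1+|I|n^{-1/3})\ \text{ for all }I,\qquad \sum_i(W_i^*-W_i)^2\le4n^{0.51}.\tag{A.2}$$
*Moreover, whp every $I$ with $|I|\le2\ell$ belongs to $\hat\Psi$ and satisfies $|t_I^a-\Gamma_I^a|\le C/\sqrt m+C|\Gamma_I^a|/m$ for $a\in\{S,B,F\}$.*

When $m\ge cL$, the error at levels of order $\sqrt L$ is thus $O(m^{-1/2})$.

**Proof.** Draw indices independently and uniformly. Let $W^*$ count the first $n$ draws and $W$ the first $N$, where $N$ is Poisson with mean $n$. Whp $|N-n|\le n^{0.51}$. Cut the indices into cells of length $\lceil n^{1/3}\rceil$. The probability that some cell receives five of the differing draws is $O(n^{2/3+5(0.51-2/3)})=o(1)$. This proves (A.2).

Whp $\hat p$ and $\hat p^B$ equal $p+O(\sqrt{L/n})$, and all counts in intervals of length at most $2\ell$ are $O(\ell)$. For these intervals, the numerator of $t_I^a$ is therefore $U(I)+O(1)$, and its squared denominator is $m\vee V(I)+O(1)$. Also $\sqrt{T_n}|\hat\phi|=O(\ell/\sqrt n)$, which gives membership in $\hat\Psi$. ∎

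Given all $(Y_i,D_i)$, the $Z_i$ are independent, with success probabilities $p_i$. Under $H_0$, we have $\epsilon(p_i-p)\le0$ in both groups.

**Lemma A.3.** *Under Assumption 2.1 and $H_0$, whp $TS_n\le C\sqrt L$, and $t_I^S\le\sqrt L$ for all $|I|>n/L^3$. If $m\ge cL$, then whp $|t_I^S-\Gamma_I^S|\le C(1+|\Gamma_I^S|)/L$ for all $|I|\le n/L^3$.*

**Proof.** The initial segments contribute at most $O_p(1)$ by the central limit theorem. For the other intervals, (A.1) and Lemma A.1(i) give
$$t_I^S\le C|I|^{-1/2}\Big|\sum_{i\in I}(Z_i-p_i)\Big|+C\sqrt n|\hat p-p|.$$
Hoeffding's inequality yields the first claim. Each interval longer than $n/L^3$ lies in one of $O(L^3)$ fixed windows of comparable length. Hoeffding's maximal inequality on these windows bounds the display by $O_p(\sqrt{\log L})$.

For the last claim, whp the numerator is $U(I)+O(|I|\sqrt{L/n})$, and $n\hat\sigma^2=V(I)\{1+O(\sqrt{L/n}+|I|/n)\}$. ∎

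Whenever $Z$ is independent of $(Y,D)$, we condition on all $(Y_i,D_i)$. The sorted $Z_i$ are then i.i.d., and the unconditional conclusions follow by bounded convergence.

**Lemma A.4.** *Suppose Assumption 2.1 holds and $Z$ is independent of $(Y,D)$.*

*(i) If $m\ge L^6$, the rejection probability tends to $\alpha$ for both $\hat c_{1-\alpha}$ and $\hat c^F_{1-\alpha}$.*

*(ii) For every $m$, whp $t_I^a\le x_0-L^{-1/2}$ for all $|I|>M$ and $a\in\{S,B,F\}$.*

**Proof.** Since $\sup_h\sqrt{T_n}|\hat\phi(h)|=O_p(1)$, whp $\hat\Psi=\mathcal H$. Put $e_I=\sqrt{|I|L}+L$ and $g_I=|I|(1-|I|/n)$. By Bernstein's inequality, whp
$$nf_z=|I|+O(\sqrt{|I|L}),\qquad \sum_{i\in I}(W_i^*-1)1\{Z_i=z\}=O(e_I)$$
for all intervals, including the full one. Hence $n\hat\sigma^2$ and $n(\hat\sigma^B)^2$ equal $g_I+O(e_I)$.

Together with (A.1) and the identity
$$n_z^B(f_z^B-f_z)=\sum_i(W_i^*-1)1\{Z_i=z\}(1\{i\in I\}-f_z),$$
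these bounds show that each numerator is $\sum_iU_i(1\{i\in I\}-|I|/n)$, computed with $W^*$ and the sign of $I$, up to $O(L^2\sqrt{|I|/n})$.

Replacing $W^*$ by $W$ costs $O(1+\sqrt{|I|}\,n^{-0.03})$. To see this, use (A.2) for $|I|\le n^{0.6}$. For longer intervals and for the full sum, Kolmogorov's inequality bounds all partial sums of $(W_i^*-W_i)X_i$ by $n^{0.26}$ whp.

Now take two bootstrap replicates, with weights $W,W'$. The vector $(X,(W-1)X,(W'-1)X)$ has identity covariance. By (KMT), whp the sample ratio and the two bootstrap ratios are within $CL^{-2}$ of three independent copies of
$$G_I=\epsilon\{\mathbb B(I)-|I|\mathbb B(n)/n\}/\sqrt{m\vee g_I},$$
uniformly over $m\vee|I|\ge L^6$. Here $\mathbb B(I)$ denotes an increment.

(i) Let $G=0\vee\max_IG_I$. Since $m\vee g_I\le n$, $G$ is bounded away from zero in probability. The coordinates with standard deviation below $1/L$ have maximum $O_p(L^{-1/2})$ and can be discarded.

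Nazarov's inequality states that the maximum of $N$ centered jointly Gaussian variables, each with standard deviation at least $s$, falls in a given interval of length $e$ with probability at most $Ce\sqrt{\log N}/s$ (Chernozhukov, Chetverikov, and Kato, 2017, Lemma A.1). Thus $\sup_x\mathbb P(|G-x|\le CL^{-2})\to0$. Uniformly in $x$, both $\mathbb P(TS_n\le x)$ and $E\hat Q(x)$ equal $\mathbb P(G\le x)+o(1)$, and $E\hat Q(x)^2=\mathbb P(G\le x)^2+o(1)$. So (Q) applies with $\rho=1$.

(ii) It suffices to bound $G_I$ with $m$ replaced by zero. For lengths in $[k,2k]$, round the endpoints to a grid of mesh $k/L^4$. By the Brownian modulus of continuity, whp this changes $G_I$ by $O(L^{-3/2})$. Summing over dyadic $k\ge M$, there are $O(nL^8/M)$ rounded intervals. Each exceeds $x_0-2L^{-1/2}$ with probability $O(L^{12}/n)$. The union bound is $O(1/L)$. ∎

## B Tail Comparison for Self-Normalized Scans

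In this appendix the $Z_i$ are i.i.d. with success probability $p$, unless stated otherwise. We add a type $B'$, which has the steps of type $B$ but success probability $p'$ with $\epsilon(p'-p)<0$. Here $p'$ ranges over a compact subset of $(0,1)\setminus\{p\}$. Every type has $EU=0$ and $EU^2=EV$.

For $\theta\ge0$, define $\psi(\theta)$ by
$$Ee^{\theta U-\psi(\theta)V}=1.$$
Let $P_\theta$ be the law with this density. The function $\psi$ is nonnegative and analytic, and
$$\psi'=\frac{E_\theta U}{E_\theta V},\qquad \psi''=\frac{E_\theta(U-\psi'V)^2}{E_\theta V}>0.$$
For types $B$ and $B'$, it tends to infinity at the finite point where $E[e^{\theta U};V=0]=1$, so $\psi'$ takes every nonnegative value.

Let $\theta(u)$ solve $\psi'(\theta)=u$. Put $\varsigma(u)^2=\psi''(\theta(u))$ and $\psi^*(u)=\sup_{\theta\ge0}\{\theta u-\psi(\theta)\}$. We call $u$ *admissible* if it is bounded for types $B,B'$, or tends to zero for types $S,F$. By compactness, the constants below are uniform in admissible $u$ and in $p'$.

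**Lemma B.1.**

*(i) $\psi^S=\theta^2/2-\epsilon\gamma\theta^3/3+O(\theta^4)$ and $\psi^F=\theta^2/2+\epsilon\gamma\theta^3/6+O(\theta^4)$. If $p=1/2$, then $\psi^S=\log\cosh\theta$.*

*(ii) $\psi^B-\psi^S=\theta^6/18+O(\theta^7)$, and $\psi^B>\psi^S$ for all $\theta>0$ in the domain of $\psi^B$.*

*(iii) $\psi^{B'}-\psi^S\ge c\theta^3$ at $\theta=\theta^{B'}(u)$ for admissible $u$.*

**Proof.** Absorb the sign into $X$ and $\gamma$. Part (i) follows by expanding the defining equation, since $EX^3=\gamma$.

Put $r=\exp(\theta X-\psi^SX^2)-1-\theta X$, which has mean zero. Integrating over $W$ gives
$$E\exp\{\theta(W-1)X-\psi^SWX^2\}=Ee^r.$$
By (i) and the identity $X^3=X+\gamma X^2$,
$$r=\theta^3(\gamma X^2-X^3)/3+O(\theta^4)=-\theta^3X/3+O(\theta^4).$$
Thus $Ee^r=1+\theta^6/18+O(\theta^7)$. The derivative of $Ee^{\theta U-\psi V}$ in $\psi$ is $-1+O(\theta)$, which proves the expansion in (ii).

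Suppose $r$ vanished at both values of $X$ for some $\theta>0$. Then $\{w-\log(1+w)\}/w^2$ would equal $\psi^S/\theta^2$ at both values of $w=\theta X$. This is impossible, because the function is below $1/2$ for $w>0$ and above $1/2$ for $-1<w<0$. Jensen's inequality now gives $Ee^r>1$, completing (ii).

The two values of $r$ therefore always have opposite signs. By continuity, $r$ is positive at the negative value of $X$. Type $B'$ moves probability to that value, which raises $Ee^r$ by at least $c\theta^3$. Since $Ee^{\theta U-\psi V}$ decreases in $\psi\ge0$ with bounded derivative, (iii) follows. ∎

If $\psi=\theta^2/2+k\theta^3+O(\theta^4)$, then $\psi^*=u^2/2-ku^3+O(u^4)$. Part (ii) also gives
$$\psi^{S*}-\psi^{B*}=u^6/18+O(u^7),\qquad \theta^B-\theta^S=O(u^5),\qquad \varsigma^B-\varsigma^S=O(u^4).\tag{B.1}$$

Put $y=\lceil(\log L)^2\rceil$. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$, and an event is negligible if its probability is. The next proof uses strong approximation twice, an idea taken from Merlevède and Rio (2015).

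**Lemma B.2.** *Let $u$ be admissible, and let $\mathsf U_k,\mathsf V_k$ be the partial sums of i.i.d. steps from $P_{\theta(u)}$. There is a coupling with a standard Brownian motion such that, outside a negligible event,*
$$\max_{k\le4\ell}|\mathsf U_k-u\mathsf V_k-\varsigma(u)\mathbb B(\mathsf V_k)|\le Cy.$$

**Proof.** We discard negligible events without comment. The covariance of a step is continuous in the parameters and has constant rank. Applying (KMT) on its range gives a Brownian motion with drift, $(\bar U,\bar V)$, that has the mean and covariance of the walk and is within $Cy$ of it at the integers up to $4\ell$.

Let $\mu=E_\theta V$, and let $\tau(t)$ be the first time $\bar V$ reaches $t$. Put $G(t)=(\bar U-u\bar V)(\tau(t))$. By the strong Markov property, $G$ is a Lévy process. By Wald's identities, it is centered with variance $\varsigma^2t$. The time $\tau(1)$ has a uniformly exponential tail, and hence so does $\sup_{t\le1}|G(t)|$. A second application of (KMT) gives $|G(t)-\varsigma\mathbb B(t)|\le Cy$ for all $t\le C\ell$.

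We also have $\bar V(s')-\bar V(s)\ge\mu(s'-s)/2-Cy$ for all $s\le4\ell$ and $s'\ge s$. Since $|\bar V(k)-\mathsf V_k|\le Cy$, this implies $|\tau(\mathsf V_k)-k|\le Cy$. Brownian increments over times $O(y)$ are $O(y)$ on the range considered. Hence $G(\mathsf V_k)=\mathsf U_k-u\mathsf V_k+O(y)$. ∎

For $v\ge m$, define $R(v,x)=v\psi^*(x/\sqrt v)$. Let $\pi(k,x)$ be the probability that $\Gamma_I>x$ for some $I$ among the first $k$ steps.

**Lemma B.3.** *Let $m\ge cL$ and $x\asymp\sqrt L$.*

*(i) Let $m\le v_1\le n^2$. The probability that $\Gamma_I>x$ and $V(I)\le v_1$ for some $I$ with a given starting index is at most*
$$CL^2\exp\Big\{-\inf_{m\le v\le v_1}R(v,x-x/L)\Big\}.$$
*For type $S$, this remains true for independent $Z_i$ with $\epsilon(p_i-p)\le0$.*

*(ii) If $m\le v\le L^6$ and $u=x/\sqrt v$ is admissible, then for large $n$,*
$$\pi(\lceil L^7\rceil,x)\ge L^{-4}\exp\{-R(v,x)-3\theta(u)y^2\}.$$

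**Proof.** (i) The process $\exp\{\theta U(I)-\psi(\theta)V(I)\}$ is a martingale in the right endpoint. For type $S$ with $\epsilon(p_i-p)\le0$, it is a supermartingale, because its factor at a negative step is at most one.

Cover $[0,v_1]$ by $[0,m]$ and $O(L^2)$ ranges of the form $[v/(1+1/L),v]$. An exceedance with clock in the range ending at $v$ makes the process exceed $\exp\{\theta(x-x/L)\sqrt v-\psi(\theta)v\}$. Apply the maximal inequality and optimize over $\theta$.

(ii) Tilt the steps by $\theta(u)$ until the clock reaches $v$. Outside a negligible event, this takes at most $L^7$ steps, the clock ends in $[v,v+Cy]$, and Lemma B.2 gives $U=x\sqrt v+\varsigma\mathbb B(v)+O(y)$.

With probability at least $c/\sqrt v\ge cL^{-3}$, we have $\varsigma\mathbb B(v)\in[y^2,2y^2]$. On this event $\Gamma>x$, and the likelihood ratio is at most $\exp\{R(v,x)+3\theta y^2\}$. ∎

The next lemma separates two scans whose exponents differ substantially.

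**Lemma B.4.** *Let $j\in\{3,6\}$, $1<s<j/(j-2)$, and $cL\le m\le L^s$. For each sign, let $a_\epsilon$ and $b_\epsilon$ be walks. Suppose every $u=O(\sqrt{L/m})$ is admissible for $b_\epsilon$ and satisfies $\psi^{b_\epsilon}-\psi^{a_\epsilon}\ge c\theta^j$ at $\theta=\theta^{b_\epsilon}(u)$. Suppose also that some $\psi^{b_\epsilon}$ has cubic coefficient at least $c$. Then there are $g>0$ and $x\asymp\sqrt L$ such that, for large $n$, $x'=x-L^{g-1/2}$ exceeds $\sqrt{2L}$ and*
$$\min_\epsilon\min_{m\le v\le L^3}R^{b_\epsilon}(v,x)\le L-L^g,\qquad 
\min_\epsilon\inf_{v\ge m}R^{a_\epsilon}(v,x')\ge L+L^g.$$

**Proof.** Take $s'\in(s,j/(j-2))$ and
$$0<g<\min\{j/2-s'(j/2-1),\ (3-s)/2\}.$$
Choose $x$ so that the minimum of $R^{b_\epsilon}(v,x)$ over $\epsilon$ and $m\le v\le L^{s'}$ equals $L-L^g$. Such an $x\asymp\sqrt L$ exists by continuity, since $\psi^*(u)\ge c\min\{u,u^2\}$ and $\psi^*(u)\le Cu^2$ for small $u$.

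For $v\le L^{s'}$, evaluate the supremum defining $\psi^{a_\epsilon*}$ at $\theta^{b_\epsilon}(x'/\sqrt v)$. Since $\partial_xR^{b_\epsilon}=O(\sqrt L)$, this gives
$$R^{a_\epsilon}(v,x')\ge L-CL^g+cL^{j/2}v^{1-j/2}\ge L+L^g.$$

The walk with a positive cubic coefficient, at $v=L^s$, gives $L-L^g\le x^2/2-cL^{(3-s)/2}$. Hence $x'^2/2\ge L+cL^{(3-s)/2}$. For $v>L^{s'}$, we have $R^{a_\epsilon}(v,x')\ge x'^2/2-CL^{(3-s')/2}$, which completes the proof. ∎

Combining Lemmas B.3 and B.4 gives the following consequence.

**(Sep)** Given $n/L^C$ independent blocks of length $\lceil L^7\rceil$ from each walk $b_\epsilon$, whp some interval exceeds $x$. Among $n$ steps of the walks $a_\epsilon$, whp no interval exceeds $x'+CL^{-1/2}$. The gap between these levels dominates $L^{-1/2}$.

The transition itself requires a finer comparison. Let $\mathcal M^a$ be the maximum of $\Gamma_I^a$ over intervals with $|I|\le M$ in the two groups, and let $Q^a$ be its distribution function. Put
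$$\lambda^a(k,x)=\sum_\epsilon N_\epsilon\pi_\epsilon^a(k,x)/k.$$
Call a sequence $x$ *central* if $x\ge x_0$ and $x^2/(2L)\to1$.

**Lemma B.5.** *Suppose Assumption 2.1 holds, $Z$ is independent of $(Y,D)$, $L^{1.4}\le m\le L^6$, and $a\in\{S,B,F\}$.*

*(i) $\mathcal M^a/\sqrt{2L}\to1$ in probability. Whp $\mathcal M^a>x_0+L^{-1/2}$ and $TS_n^a=\mathcal M^a+O(m^{-1/2})$.*

*(ii) For central $x$ and $\ell\le k\le2\ell$, we have $Q^a(x)=e^{-\lambda^a(k,x)}+o(1)$. If $a\ne S$, then $\mathbb P(\mathcal M^a\le x\mid\text{sample})=Q^a(x)+o_p(1)$.*

**Proof.** (i) Since $R(v,x)\sim x^2/2$ uniformly in $v\ge m$, Lemma B.3(i) gives the upper bound. By Lemma B.3(ii) with $v=L^6$, each of $cn/L^7$ independent blocks exceeds $x_0+L^{-1/2}$ with probability at least $cL^8/n$. This gives the lower bound. Lemmas A.2 and A.4(ii) give the last claim.

(ii) Cut each group into blocks of length $k$, with a uniformly random offset. Let $E$ be the event that no complete block contains an exceedance of $x$. It can differ from $\{\mathcal M^a\le x\}$ in only three ways:

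- An interval of length in $(M,k]$ exceeds $x$. This has probability $o(1)$ by Lemmas A.2 and A.4(ii).
- One of at most four incomplete blocks contains an exceedance. This has probability $o(1)$ by Lemma B.3(i).
- The interval attaining $\mathcal M^a$ is cut. This has probability at most $M/k$.

Fix an offset for which the two events differ with probability $o(1)$. The blocks are independent and $\pi_\epsilon^a(k,x)\to0$, so $\mathbb P(E)=e^{-\lambda^a}+o(1)$.

Now let $a\ne S$, and let $\pi_i$ be the exceedance probability of block $i$ given the sample. Conditionally, $m\vee V(I)\ge c(m\vee|I|)$ except with probability $e^{-cm}$. Bernstein's inequality therefore gives $\pi_i\le n^{-c}$ for every sample. The $\pi_i$ are independent. Their sum has mean $(1+o(1))\lambda^a$ and variance $o(\lambda^a)$. Hence $\prod_i(1-\pi_i)=e^{-\lambda^a}+o_p(1)$. ∎

Extend $R$ to all $v\ge0$ by
$$\theta_v=\theta(x/\sqrt{m\vee v}),\qquad R(v,x)=\theta_vx\sqrt{m\vee v}-\psi(\theta_v)v.$$
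Let $R_*^a$ be the minimum of $R_\epsilon^a(v,x)$ over both signs and $v\le2\ell$. Call $(\epsilon,v)$ *dominant for $a$* if $R_\epsilon^a(v,x)\le R_*^a+\sqrt L$.

**Lemma B.6 (Comparison).** *Under the conditions of Lemma B.5, let $a,b\in\{S,B\}$, or let $a,b\in\{S,F\}$ and $m\ge L^3$. Let $x$ be central and $\rho>0$ be fixed. Suppose*
$$R_\epsilon^a(v,x)-R_\epsilon^b(v,x)\ge\log\rho-o(1)$$
*uniformly over the pairs dominant for $a$. Then for every fixed $\delta\in(0,1)$,*
$$Q^b(x+\delta/x)\le Q^a(x)^{\rho e^{-7\delta}}+o(1).$$

**Proof.** **First**, we represent the block probabilities. Fix a sign and an infinite walk. Let $k(t)$ be the first index at which the clock is at least $t$. Let $\mathcal J$ be the set of clock intervals $J=[s,t]$ with integers $0\le s<t\le(1+\delta/2)\ell$. Write $U(J),V(J)$ for the sums over $(k(s),k(t)]$, and put $\Gamma_J=U(J)/\sqrt{m\vee|J|}$.

Let $P_J$ tilt exactly these steps by $\theta_{|J|}$. Since $k(s)$ and $k(t)$ are finite stopping times under both laws, $dP_J/d\mathbb P=e^{R(|J|,x)}w_J$, where
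$$\log w_J=\theta_{|J|}\sqrt{m\vee|J|}\,(\Gamma_J-x)-\psi(\theta_{|J|})\{V(J)-|J|\}.\tag{B.2}$$
Every event $A$ therefore satisfies the identity of Siegmund and Yakir (2000):
$$\mathbb P(A)=\sum_{J\in\mathcal J}e^{-R(|J|,x)}E_J\Big[\frac{1_A}{\sum_{K\in\mathcal J}w_K}\Big].\tag{B.3}$$

Put $\ell'=\lfloor(1+\delta)\ell\rfloor$. Let $\mathcal E$ be the event that the following hold among the first $2\ell$ steps:

- every step has $|U|+V\le y$;
- any $y$ consecutive steps advance the clock by more than one;
- $\mathsf V_\ell\le(1+\delta/3)\ell$ and $\mathsf V_{\ell'}\ge(1+2\delta/3)\ell$.

By Chernoff bounds, $\mathcal E^c$ is negligible whenever each step, given the past, has a law $P_\theta$ with $\theta=o(1)$ uniformly.

On $\mathcal E$, every index interval in $(0,\ell]$ matches some $J\in\mathcal J$ to within $O(y^2)$, in both its sum $U$ and its clock length. Likewise, every $J$ matches an index interval in $(0,\ell']$. Since $y^2/\sqrt m=o(1/x)$, exceedances transfer in both directions with a loss of $o(1/x)$. The last term of (B.2) is also $o(1)$ on $\mathcal E$.

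Let $A^a$ be the event defining $\pi^a(\ell,x)$. It follows that
$$\sum_Kw_K^a\ge1-o(1)\quad\text{on }A^a\cap\mathcal E.\tag{B.4}$$
To bound $A^a\setminus\mathcal E$, fix an index interval $I$ and an integer $v\le2\ell$, and tilt the steps in $I$ by $\theta_v$. On $\{\Gamma_I>x,\lfloor V(I)\rfloor=v\}$, the likelihood ratio is at least $e^{R_*^a-1}$. There are $O(\ell^3)$ choices of $(I,v)$, and $\mathbb P(\mathsf V_\ell>2\ell)\le e^{-c\ell}$. Thus $e^{R_*^a}\mathbb P(A^a\setminus\mathcal E)$ is negligible.

**Second**, we compare the expectations in (B.3). Define the tilts and weights for $a$ at level $x$, and those for $b$ at level $x'=x+2\delta/x$. Let $A^b$ be the event defining $\pi^b(\ell',x+\delta/x)$.

Fix $J$. Under $P_J$, the walk consists of three independent stopped walks: before, inside, and after $J$. Apply Lemma B.2 to each and concatenate the Brownian motions. Outside a negligible event, the overshoots of the clock contribute $O(y)$. We may use the same Brownian motion for $a$ and $b$. Outside a negligible event, for all $K\in\mathcal J$,
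$$\Gamma_K^a=xc_K+\zeta_K+(\varsigma^a-1)\zeta_K'+o(1/x),$$
$$\Gamma_K^b=x'c_K+\zeta_K+(\varsigma^b-1)\zeta_K'+o(1/x).$$
Here $\varsigma^a,\varsigma^b$ correspond to the tilts on $J$, and
$$c_K=\frac{|J\cap K|}{\sqrt{(m\vee|J|)(m\vee|K|)}}\le1,\qquad 
\zeta_K=\frac{\mathbb B(K)}{\sqrt{m\vee|K|}},\qquad 
\zeta_K'=\frac{\mathbb B(J\cap K)}{\sqrt{m\vee|K|}}.$$
We may also assume that $|\zeta_K|,|\zeta_K'|\le\log L$ for all $K$, and that both walks satisfy $\mathcal E$.

Put $\omega=x^{-2}+(x/\sqrt m)^4$ for the types $S,B$, and $\omega=x^{-2}+x/\sqrt m$ for the types $S,F$. In both cases $\omega x\log L\to0$. By Lemma B.1 and (B.1), both $\varsigma^b-\varsigma^a$ and $\theta_v^b/\theta_v^a-1$ are $O(\omega)$. Consequently,
$$\Gamma_K^b-x'=\Gamma_K^a-x-(2\delta/x)(1-c_K)+o(1/x).\tag{B.5}$$

If $A^a$ occurs, some $K$ has $\Gamma_K^a\ge x-o(1/x)$. This forces $c_K=1-o(1)$. Then (B.5) gives $\Gamma_K^b\ge x'-o(1/x)$, so $A^b$ occurs.

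Equations (B.2) and (B.5) also give $\log w_K^b\le(1+O(\omega))\log w_K^a+o(1)$, and we have $\log w_K^a\le Cx\log L$. If $\log w_K^a\ge-x$, it follows that $w_K^b\le(1+o(1))w_K^a$. Otherwise $w_K^b\le e^{-x/2}$, which is negligible. In view of (B.4), uniformly in $J$,
$$E_J^b\Big[\frac{1_{A^b}}{\sum_Kw_K^b}\Big]\ge(1-o(1))E_J^a\Big[\frac{1_{A^a\cap\mathcal E}}{\sum_Kw_K^a}\Big]-\text{a negligible term}.\tag{B.6}$$

**Third**, we sum. Since $\partial_xR\le(2+o(1))x$, we have $R^b(v,x')\le R^b(v,x)+5\delta$. Insert (B.6) into (B.3) for those $(\epsilon,|J|)$ that are dominant for $a$. By (B.4), the other terms for $a$ total at most $C\ell^2e^{-R_*^a-\sqrt L}$. Hence
$$\pi_\epsilon^b(\ell',x+\delta/x)\ge\rho e^{-5\delta-o(1)}\pi_\epsilon^a(\ell,x)-e^{-R_*^a}\times\text{a negligible term}.$$

We have $R(v,x)\ge R(m,x)$ for $v<m$, and $R(v,x)=x^2/2+o(1)$ for $v\ge L^6$. So $R_*^a$ is attained to within $o(1)$ on $[m,L^6]$. Lemma B.3(ii) gives $\max_\epsilon\pi_\epsilon^a(\ell,x)\ge e^{-R_*^a}/(2L^4)$, which absorbs the error term. Thus $\lambda^b(\ell',x+\delta/x)\ge\rho e^{-7\delta}\lambda^a(\ell,x)$ for large $n$. Lemma B.5(ii) completes the proof. ∎

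## C Proofs of Main Results

**Proof of Theorem 3.1.** (i) By passing to subsequences, it suffices to consider four cases.

*Case 1: $m\ge L^6$.* Here $\kappa_n\to0$, and Lemma A.4(i) applies.

*Case 2: $L^{1.4}\le m\le L^6$ and $\kappa_n\to\kappa\in[0,\infty]$.* We claim that for central $x$,
$$R_\epsilon^S(v,x)-R_\epsilon^B(v,x)\to4\kappa/9\tag{C.1}$$
uniformly over the pairs dominant for either type. If $\kappa=0$, then (B.1) bounds the difference by $Cx^6/m^2\to0$ for all $v$.

If $\kappa>0$, then $x^3/\sqrt m\ge cL^{3/4}$. For both types,
$$R_\epsilon(v,x)=x^2/2+\{\epsilon\gamma/3+o(1)\}x^3/\sqrt v\qquad(v\ge m),$$
$$R_\epsilon(v,x)=R_\epsilon(m,x)+(1+o(1))(1-v/m)x^2/2\qquad(v<m).$$
Since $\gamma\ne0$, dominant pairs have $\epsilon\gamma<0$ and $v/m\to1$. By (B.1), the difference in (C.1) is then $(1+o(1))x^6/(18m^2)$, which tends to $4\kappa/9$.

Suppose $\kappa<\infty$, and put $\rho=e^{4\kappa/9}$. Apply Lemma B.6 to $(S,B)$ with $\rho$, to $(B,S)$ with $1/\rho$, and to $(S,S)$ with $1$. Letting $\delta\downarrow0$ gives
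$$Q^S(x')=Q^S(x)+o(1),\qquad Q^B(x')=Q^S(x)^\rho+o(1)\tag{C.2}$$
for all central $x,x'$ with $x'-x=o(L^{-1/2})$.

Let $x_\beta$ be the $\beta$ quantile of $Q^S$. By Lemma B.5(i), all sequences $x_\beta+o(L^{-1/2})$ are central, so (C.2) gives $Q^S(x_\beta)\to\beta$. Since $m^{-1/2}=o(L^{-1/2})$, Lemma B.5 and (C.2) yield $\mathbb P(TS_n\le x_\beta)\to\beta$ and $\hat Q(x_\beta)\to\beta^\rho$ in probability. The result follows from (Q).

If $\kappa=\infty$, Lemma B.6 applies to $(S,B)$ with every $\rho$. Then $\hat Q(x_\beta)\to0$ in probability for every $\beta<1$, so the rejection probability tends to zero.

*Case 3: $cL\le m\le L^{1.4}$.* By Lemma B.1, Lemma B.4 applies with $a_\epsilon=S_\epsilon$, $b_\epsilon=B_\epsilon$, and $j=6$. Lemmas A.2 and A.3 transfer (Sep) to the test statistics, with errors $O(L^{-1/2})$. Hence $TS_n<\hat c_{1-\alpha}$ whp.

*Case 4: $m/L\to0$.* Lemma A.3 gives $TS_n\le C\sqrt L$ whp. Lemma A.1(ii) gives $\hat c_{1-\alpha}\ge cL/\sqrt m$ whp. The rejection probability therefore tends to zero.

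(ii) Cases 1 and 4, and Case 2 with $\kappa=0$, did not use $\gamma\ne0$. It remains to consider $m/L\to\infty$ with $m\le m'=\lceil L^{1.6}\rceil$.

By Lemma B.1, both types have $\psi^*(u)=u^2/2+u^4/12+O(u^6)$. Thus $R(v,x)\ge x^2/2+cL^{0.4}$ for $m\le v\le m'$ and $x\asymp\sqrt L$. By Lemma B.3(i), whp no interval with $V(I)\le m'$ exceeds $x_0$. All other intervals have the same $\Gamma_I$ under $m$ and $m'$. By Lemma B.5(i), $\mathcal M^S$ and $\mathcal M^B$ therefore coincide whp with their versions for $m'$. By Lemmas A.2 and A.4(ii), the test statistics differ from these by $O(m^{-1/2})=o(L^{-1/2})$. The argument of Case 2 now applies with $m'$ and $\rho=1$. ∎

**Proof of Theorem 3.2.** If $m/L\to0$, the argument of Case 4 applies. By passing to subsequences, we may otherwise assume $m\ge cL$. Condition on all $(Y_i,D_i)$.

In each group, whp a positive fraction of the $p_i$ lie in a fixed compact set $\Pi_\epsilon\subset(0,1)$ on which $\epsilon(p'-p)<0$. Cut the group into blocks of length $\lceil L^7\rceil$. At least $cn/L^7$ blocks contain such an index. By bounded variation, the $p_i$ oscillate by more than $L^{-8}$ in at most $CL^8$ blocks.

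By the pigeonhole principle, there is a $p_\epsilon'\in\Pi_\epsilon$ such that $cn/L^{15}$ blocks have all their $p_i$ within $2L^{-8}$ of $p_\epsilon'$. In each of these blocks, the $Z_i$ have likelihood ratio $1+O(1/L)$ with respect to i.i.d. draws with probability $p_\epsilon'$.

By Lemma B.1(i) and (iii), Lemma B.4 applies with $a_\epsilon=S_\epsilon$, $b_\epsilon=B_\epsilon'$, and $j=3$. The blocks just found supply the lower bound in (Sep). The upper bound holds under $H_0$ by the last sentence of Lemma B.3(i). Lemmas A.2 and A.3 then give $TS_n<\hat c_{1-\alpha}$ whp. ∎

**Proof of Theorem 3.3.** (i) For $m\ge L^6$, use Lemma A.4(i). Otherwise, Lemma B.1(i) gives $|R^S-R^F|\le Cx^3/\sqrt m\to0$ for central $x$. The argument of Case 2 applies with $F$ in place of $B$ and $\rho=1$.

(ii) Let $a_\epsilon=F_\epsilon$, and let both $b_\epsilon$ be the sample walk whose sign is opposite to that of $\gamma$. Its cubic coefficient is $|\gamma|/3$, while those of type $F$ are $\pm|\gamma|/6$. Thus Lemma B.4 applies with $j=3$. By (Sep) and Lemmas A.2 and A.4(ii), $TS_n>\hat c^F_{1-\alpha}$ whp. ∎

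**Proof of Theorem 3.4.** Some $h$ has $\phi(h)>0$, and $\xi\vee\hat\sigma\le1$. Together with Lemma A.1(i), this gives $c\sqrt n\le TS_n\le C\sqrt n$ for all $\xi$ whp. Part (i) follows by comparison with Lemma A.1(ii).

For (ii), integrate the same bounds against $\nu$. Whp the critical value is $O(\sqrt L)$ if $\int\xi^{-1}d\nu<\infty$, and it is infinite otherwise. ∎
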